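# Short Proofs For Screening-Based Cut Generation and Selection In Sparsity Constrained Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The presolving framework of Tan and Wang (2026) rests on two theorems. The main one, the Screening-based Cut Generation (SCG) rule, certifies that a support pattern occurs in no optimal solution. The second characterizes the minimal certificates used in Screening-based Cut Selection (SCS). This note proves both at full strength by tracking the indices that a certificate leaves unused. The SCG rule follows by summing a scalar inequality, with no minimax exchange or constraint qualification. The three cases of the characterization follow from one criterion, which replaces eight separately proved implications.

## 1 Introduction & Preliminary

Screening uses a convex relaxation to discard values of binary variables before branch-and-bound starts. This note concerns screening for *Sparsity-constrained Convex Quadratic Programming*:

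$$v^*:=\min_{\boldsymbol\beta\in\mathbb R^d}\ \mathcal L(\boldsymbol\beta)+\gamma\|\boldsymbol\beta\|_2^2\quad\text{s.t.}\quad\|\boldsymbol\beta\|_0\le k,\tag{1}$$

where $k\ge1$ is an integer, $\gamma>0$, and $\mathcal L(\boldsymbol\beta)=\frac12\boldsymbol\beta^\top\mathbf Q\boldsymbol\beta+\mathbf q^\top\boldsymbol\beta$ with $\mathbf Q\succeq0$. Its perspective relaxation minimizes

$$\Phi(\boldsymbol\beta,\mathbf z):=\mathcal L(\boldsymbol\beta)+\gamma\sum_{i=1}^d\frac{\beta_i^2}{z_i}\quad\text{over}\quad\boldsymbol\beta\in\mathbb R^d,\ \ \mathbf z\in Z^k_{\texttt{relax}}:=\{\mathbf z\in[0,1]^d\mid\mathbf 1^\top\mathbf z\le k\}.\tag{2}$$

Here $\beta_i^2/0$ means $0$ if $\beta_i=0$ and $+\infty$ otherwise. Restricting (2) to binary $\mathbf z$ gives the mixed-integer form of (1). For disjoint index sets $S,N$ with $|S|\le k$, let $v_{\texttt{relax}}(S,N)$ be the optimal value of (2) with $z_i=1$ on $S$ and $z_i=0$ on $N$. Given a bound $v_{\texttt{ub}}\ge v^*$, the aim is to certify $v_{\texttt{relax}}(S,N)>v_{\texttt{ub}}$ without solving the restricted problem.

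We briefly review the closest work. Atamtürk and Gómez (2020) derive single-variable rules from the Fenchel dual of (2). Tan and Wang (2025) treat general pairs $(S,N)$ and characterize minimal certificates. Tan and Wang (2026) allow any relaxed support in place of an optimal one. Since then, Hou et al. (2026) have obtained cuts of the same form from a semidefinite relaxation, and Wada et al. (2026) have used strong duality to extend the single-variable rules to linear constraints.

Tan and Wang (2026) prove the SCG rule by rewriting $v_{\texttt{relax}}(S,N)$ as a min-max problem, exchanging the order by strong duality, and solving two subproblems. For the characterization, they prove an auxiliary corollary and then four equivalences, each in both directions. This suggests the following question:

*How much of this duality and case analysis do the two theorems need?*

### 1.1 Main Contributions & Paper Organization

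1. *Section 2 proves the SCG rule* (Theorem 1 of Tan and Wang, 2026) by bounding $\Phi$ directly at each feasible point. The original proof is already short, so the gain is in what the proof depends on: ours uses no duality theorem and solves no subproblem.

2. *Section 3 proves the characterization of minimal tuples* (their Theorem 2). The larger saving is here. The two moves in the definition of minimality never change the lower bound, so it suffices to decide once when each move is allowed. We also note that minimality is weaker than undominatedness.

Both theorems are due to Tan and Wang, and the ingredients of Section 2 are classical. The completed square is the Fenchel inequality used by Atamtürk and Gómez (2020). The threshold $\tau$ is the critical-item device for the continuous knapsack problem (Dantzig, 1957). That weak duality suffices for pruning is well known, and Guyard et al. (2024) use it to test many nodes of $\ell_0$-penalized problems at once. Our contribution is the shorter derivation.

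### 1.2 Notation

Write $[\![d]\!]:=\{1,\dots,d\}$. Vectors and matrices are set in bold. Given weights $\widehat w_1,\dots,\widehat w_d$, index $i$ is *heavier* than $j$, and $j$ is *lighter* than $i$, if $\widehat w_i>\widehat w_j$. Parts of a partition may be empty.

## 2 SCG Rule

Fix any $\overline{\mathbf z}\in Z^k_{\texttt{relax}}$. Let $(\widehat{\boldsymbol\beta},\widehat{\mathbf p})$ be an optimal primal-dual pair, that is, a saddle point, of

$$\min_{\boldsymbol\beta}\max_{\mathbf p}\ H(\boldsymbol\beta,\mathbf p),\qquad H(\boldsymbol\beta,\mathbf p):=\mathcal L(\boldsymbol\beta)+\gamma\sum_{i=1}^d\Big(p_i\beta_i-\frac{p_i^2}{4}\overline z_i\Big).$$

This pair is the input to the rule. (Appendix A.1 shows that its existence needs no duality theorem either.) We use only that $\widehat{\boldsymbol\beta}$ minimizes $H(\cdot,\widehat{\mathbf p})$:

$$\mathcal L(\boldsymbol\beta)+\gamma\langle\widehat{\mathbf p},\boldsymbol\beta\rangle\ \ge\ \mathcal L(\widehat{\boldsymbol\beta})+\gamma\langle\widehat{\mathbf p},\widehat{\boldsymbol\beta}\rangle\qquad\text{for all }\boldsymbol\beta\in\mathbb R^d.\tag{3}$$

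Give index $i$ the weight $\widehat w_i:=\widehat p_i^{\,2}$. As in Tan and Wang (2026), the weights are assumed distinct.

**Definition 1** (SCG-tuple). *Let $S,N\subseteq[\![d]\!]$ be disjoint with $|S|\le k$, and put $R:=[\![d]\!]\setminus(S\cup N)$. Then $(\overline{\mathbf z},S,N,C)$ is an SCG-tuple if $C$ consists of the $\min\{k-|S|,|R|\}$ heaviest indices of $R$. It is valid if, in addition,*

$$v^{\texttt{lb}}:=\mathcal L(\widehat{\boldsymbol\beta})+\gamma\langle\widehat{\mathbf p},\widehat{\boldsymbol\beta}\rangle-\frac\gamma4\sum_{i\in S\cup C}\widehat w_i\ >\ v_{\texttt{ub}}.\tag{4}$$

Let $T:=S\cup C$, and let $F:=[\![d]\!]\setminus(S\cup N\cup C)$ be the set of unused indices. A partition $(S,N,C,F)$ of $[\![d]\!]$ with $|T|\le k$ gives an SCG-tuple exactly when

- **(A)** no index of $F$ is heavier than an index of $C$, and
- **(B)** $F=\emptyset$ or $|T|=k$.

Indeed, (A) says that $C$ consists of the $|C|$ heaviest indices of $R=C\cup F$. Condition (B) says that one of the bounds $|C|\le|R|$ and $|C|\le k-|S|$ is attained. This rewording takes the place of Corollary 1 in Tan and Wang (2026).

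**Theorem 1** (SCG rule). *Every SCG-tuple satisfies $v_{\texttt{relax}}(S,N)\ge v^{\texttt{lb}}$. If the tuple is valid, then $v_{\texttt{relax}}(S,N)>v_{\texttt{ub}}$, and the cut*

$$\sum_{i\in S}z_i+\sum_{i\in N}(1-z_i)\le|S|+|N|-1\tag{5}$$

*holds at every optimal solution of (1) and removes at least one non-optimal feasible solution.*

*Proof.* Let $\mathbf x$ be the indicator vector of $T$. Let $\tau\ge0$ be the largest weight in $F$, with $\tau:=0$ if $F=\emptyset$. Take any $(\boldsymbol\beta,\mathbf z)$ feasible for $v_{\texttt{relax}}(S,N)$ with $\Phi(\boldsymbol\beta,\mathbf z)<\infty$. For each $i$,

$$\frac{\beta_i^2}{z_i}-\widehat p_i\beta_i\ \ge\ -\frac{\widehat w_iz_i}{4}\ \ge\ -\frac{\widehat w_ix_i}{4}+\frac\tau4(x_i-z_i).\tag{6}$$

The first inequality is $(\beta_i-\widehat p_iz_i/2)^2/z_i\ge0$ if $z_i>0$, and $0\ge0$ if $z_i=0$. The second is $(\widehat w_i-\tau)(x_i-z_i)\ge0$. This product vanishes on $S\cup N$, has two nonnegative factors on $C$ by (A), and has two nonpositive factors on $F$.

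Sum (6) over $i$. The last terms total $\frac\tau4(|T|-\mathbf 1^\top\mathbf z)$, which is nonnegative because (B) gives $\tau=0$ or $|T|=k$. Multiplying by $\gamma$ and adding (3) yields $\Phi(\boldsymbol\beta,\mathbf z)\ge v^{\texttt{lb}}$, which is the first claim.

A binary $\mathbf z$ violates (5) exactly when it is $1$ on $S$ and $0$ on $N$. For a valid tuple, every feasible solution removed therefore has value at least $v^{\texttt{lb}}>v_{\texttt{ub}}\ge v^*$. The solution $(\mathbf 0,\mathbf x)$ is one of them. □

**Remark 1.** The proof uses only (3), (A) and (B). Ties may thus be broken arbitrarily, and $\mathcal L$ may be any convex function on $\mathbb R^d$. One may also take any point $\widehat{\boldsymbol\beta}$ with $-\gamma\widehat{\mathbf p}\in\partial\mathcal L(\widehat{\boldsymbol\beta})$, which for least squares is the parametrization of Liu et al. (2023). Finally, the multi-support rule of Tan and Wang (2026) asks that the largest of several bounds $v^{\texttt{lb}}$ exceed $v_{\texttt{ub}}$. It follows by applying Theorem 1 to the support that attains this largest bound.

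## 3 SCS Method

### 3.1 Selection by Minimality

Cut selection keeps only tuples that cannot be shortened in the following sense.

**Definition 2** (Minimal SCG-tuple). *A valid SCG-tuple $(\overline{\mathbf z},S,N,C)$ is minimal if no $(\overline{\mathbf z},S\setminus\{i\},N,C\cup\{i\})$ with $i\in S$, and no $(\overline{\mathbf z},S,N\setminus\{i\},C)$ with $i\in N$, is a valid SCG-tuple.*

**Theorem 2.** *Let $(\overline{\mathbf z},S,N,C)$ be a valid SCG-tuple.*

- ***Case 1:** $|N|>d-k$. Minimality is equivalent to $S=\emptyset$.*
- ***Case 2:** $|N|\le d-k$ and $C=\emptyset$. Minimality is equivalent to $N=\emptyset$ together with $\max_{i\in S}\widehat w_i<\max_{i\in[\![d]\!]}\widehat w_i$.*
- ***Case 3:** $|N|\le d-k$ and $C\ne\emptyset$. Minimality is equivalent to the following pair of conditions:*

  *(i) $N=\emptyset$, or $\min_{i\in N}\widehat w_i\ge\min_{i\in C}\widehat w_i$;*

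  *(ii) $S=\emptyset$, or some $j\notin S\cup N\cup C$ satisfies $\min_{i\in C}\widehat w_i>\widehat w_j>\max_{i\in S}\widehat w_i$.*

*Proof.* Definition 2 moves one index from $S$ to $C$ or from $N$ to $F$. Neither move changes $T$, so neither affects (4). Hence the tuple is minimal exactly when every move breaks (A) or (B).

Moving $i$ from $S$ to $C$ preserves (B), and breaks (A) exactly when $i$ is lighter than some index of $F$. Moving $i$ from $N$ to $F$ breaks (B) exactly when $|T|<k$, and breaks (A) exactly when $i$ is heavier than some index of $C$. So minimality is equivalent to the following criterion:

- **(M1)** each index of $S$ is lighter than some index of $F$, and
- **(M2)** $|T|<k$, or each index of $N$ is heavier than some index of $C$.

Since $|T|=\min\{k,d-|N|\}$, we have $|T|<k$ precisely in Case 1. There (M2) holds and $F=\emptyset$, so (M1) says $S=\emptyset$. In Case 2, (M2) says $N=\emptyset$. Then $F=[\![d]\!]\setminus S$, so (M1) says that the heaviest index lies outside $S$. In Case 3, (M2) is (i), and (M1) is (ii) because (A) already gives $\min_{i\in C}\widehat w_i>\widehat w_j$ for every $j\in F$. □

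### 3.2 Selection by Undominatedness

Both proofs are now complete, and this subsection only clarifies the meaning of Theorem 2. Call a valid tuple *undominated* if no other valid tuple $(\overline{\mathbf z},S',N',C')$ has $S'\subseteq S$ and $N'\subseteq N$. Tan and Wang (2026) introduce minimality to obtain undominated cuts. However, Definition 2 compares only tuples with the same set $T$, and a minimal tuple can be dominated.

For example, take $d=4$, $k=2$, $\gamma=1$, $\mathbf Q=\mathbf 0$ and $\mathbf q=-(8,6,4,2)$, with $v_{\texttt{ub}}=v^*=-25$. Then $\widehat{\mathbf p}=-\mathbf q$ and $\widehat{\mathbf w}/4=(16,9,4,1)$. The tuple $(\overline{\mathbf z},\{3,4\},\emptyset,\emptyset)$ has $v^{\texttt{lb}}=-5$ and is minimal by Case 2. Its cut is $z_3+z_4\le1$. Yet $(\overline{\mathbf z},\{4\},\emptyset,\{1\})$ has $v^{\texttt{lb}}=-17$, so it is valid and gives the stronger cut $z_4\le0$.

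An exact test is obtained by requiring a margin in (M1) and (M2).

**Proposition 1.** *For a valid SCG-tuple, let $\Delta:=\frac4\gamma(v^{\texttt{lb}}-v_{\texttt{ub}})>0$, and let $\tau$ be as in the proof of Theorem 1. Set $\sigma:=0$ if $|T|<k$, and $\sigma:=\min_{i\in C}\widehat w_i$ otherwise, with $\min\emptyset=+\infty$. The tuple is undominated if and only if*

$$\tau-\widehat w_i\ge\Delta\ \text{ for all }i\in S\qquad\text{and}\qquad\widehat w_i-\sigma\ge\Delta\ \text{ for all }i\in N.$$

See Appendix A.2 for the proof.

## 4 Conclusion & Future Directions

Conditions (A) and (B) carry both theorems. They fix the signs needed to sum (6), which gives the SCG rule. They also decide which moves preserve an SCG-tuple, which gives the characterization of minimality. We have not tested whether filtering cuts by Proposition 1 reduces running time, and leave this for future work.

## A Proofs in Section 2 and Section 3

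### A.1 Existence of the primal-dual pair

*Proof.* Let $\mathbf D:=\operatorname{Diag}(\overline{\mathbf z})$. If $(\mathbf Q\mathbf D+2\gamma\mathbf I)\mathbf p=\mathbf 0$, then $(\mathbf D\mathbf p)^\top\mathbf Q(\mathbf D\mathbf p)+2\gamma\,\mathbf p^\top\mathbf D\mathbf p=0$. Both terms are nonnegative, so $\mathbf D\mathbf p=\mathbf 0$ and hence $\mathbf p=\mathbf 0$. We may therefore set

$$\widehat{\mathbf p}:=-2(\mathbf Q\mathbf D+2\gamma\mathbf I)^{-1}\mathbf q,\qquad\widehat{\boldsymbol\beta}:=\tfrac12\mathbf D\widehat{\mathbf p}.$$

Both partial gradients of the convex-concave function $H$ vanish at this pair, so it is a saddle point. In particular, the primal and dual problems have a common value $h$. Any primal optimum $\boldsymbol\beta'$ and dual optimum $\mathbf p'$ then also form a saddle point, since $h=\inf H(\cdot,\mathbf p')\le H(\boldsymbol\beta',\mathbf p')\le\sup H(\boldsymbol\beta',\cdot)=h$. □

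### A.2 Proof of Proposition 1

*Proof.* Summing the second inequality in (6) shows that $W:=\sum_{i\in T}\widehat w_i$ is the maximum of $\langle\widehat{\mathbf w},\mathbf z\rangle$ over all $\mathbf z$ feasible for $v_{\texttt{relax}}(S,N)$. Thus $W$ cannot decrease when $S$ or $N$ shrinks, and it suffices to test the deletion of one index. By (4), a deletion destroys validity exactly when it raises $W$ by at least $\Delta$. Conditions (A) and (B) identify the new tuple.

- Delete $i$ from $S$. If $\widehat w_i\ge\tau$, then $i$ joins $C$. Otherwise the heaviest index of $F$ moves to $C$, and $i$ joins $F$. The increase in $W$ is $\max\{\tau-\widehat w_i,0\}$.
- Delete $i$ from $N$. If $|T|<k$, then $i$ joins $C$. If $|T|=k$, then the lightest index of $C\cup\{i\}$ joins $F$, and the others form the new $C$. The increase in $W$ is $\max\{\widehat w_i-\sigma,0\}$.

Since $\Delta>0$, all these increases are at least $\Delta$ exactly when the stated inequalities hold. □
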